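# Tree Projections and Monotone Optimization Algorithms: Tight Parameterized and Parallel Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Greco, and Scarcello gave two algorithms for optimizing a combination of $\kappa$ weight functions over a constraint satisfaction problem that has a tree projection. The first does not know the tree projection and pays a factor $\kappa^{\Theta(\kappa)}$ for this. The second solves an acyclic instance with $n$ constraints of at most $d$ tuples each in $O(\log n)$ parallel steps, storing relations of size $O(d^2)$. We determine how far *monotone* algorithms can lower these costs. These are circuits that compute the exact optimum, for all nonnegative real weights, using minima, maxima, and arbitrary nondecreasing binary operations.

For circuits that depend on the available views but not on the constraint formula, the optimal base of the exponential is 2. At least $(2-\varepsilon)^\kappa$ operations are needed, even for sums of unary functions on paths over a fixed domain, while $(2+\varepsilon)^\kappa$ times a polynomial suffices. For circuits that know everything but the weights, $o(n)$ steps force storage $d^{2-\varepsilon}$, and $o(\sqrt n)$ steps force $d^{3-\varepsilon}$ operations. Both thresholds and both exponents are optimal on path-shaped instances. The bounds are unconditional but specific to monotone algorithms: for sums, linear programming avoids the exponential one.

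## 1 Introduction

### 1.1 Optimization over Tree Projections

In a constraint satisfaction problem (CSP), each constraint lists the tuples of values allowed on some of the variables. In the optimization version, a solution receives a weight $f_1\oplus\dots\oplus f_\kappa$, and a solution of maximum weight is sought.

Suppose that some subproblems, called *views*, have already been solved. If parts of the views can be arranged in a tree that covers all constraints and weight functions, then dynamic programming solves the problem. Such an arrangement is a *tree projection*. Finding one is NP-hard [10].

Gottlob, Greco, and Scarcello [9] proved two results in this setting.

1. The optimum can be computed without finding the tree projection. Their routine Compute-Max is run once for each arrangement of the weight functions in a binary tree, hence $\kappa^{\Theta(\kappa)}$ times [9, Theorem 4.12].
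2. If the tree is given, with $n$ vertices and relations of size at most $d$, then $O(\log n)$ parallel steps suffice, with $O(n)$ intermediate relations of size $O(d^2)$ [9, Corollary 5.5].

With a known tree, sequential dynamic programming needs only $O(nd)$ operations. We ask whether the extra costs in these two results are necessary.

### 1.2 Monotone Algorithms

Both algorithms combine weights by $\oplus$ and marginalize by taking maxima. Compute-Max also takes *minima*, to choose among upper bounds obtained from different views. Lower bounds for dynamic programming usually concern $(\max,+)$ circuits and do not allow this.

We allow minima and maxima free of charge, together with every binary operation on the reals that is nondecreasing in both arguments. The parallel algorithm of [9] computes its optimum in this model. One step of Compute-Max groups tuples of equal weight and is not monotone as written. It becomes monotone when tuples are handled one at a time, as in Section 4.2, and our lower bound applies to that version.

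### 1.3 Contributions

All lower bounds concern monotone circuits that compute the exact optimum of a sum of nonnegative real weights.

▷ **The parameter.** Suppose that the circuit, like Compute-Max, is built from the views without using the constraint formula. For every $\varepsilon>0$ there is a fixed domain over which it needs $(2-\varepsilon)^\kappa$ operations, on inputs of size $O(\kappa^2)$ whose constraint graph is a path (Theorem 4.2). Conversely, $(2+\varepsilon)^\kappa N^{O(\log(1/\varepsilon))}$ operations suffice on inputs of size $N$, for every operator allowed in [9] (Theorem 4.4).

▷ **Parallel steps.** Suppose that the circuit knows the formula, the relations, and the tree, and that each step applies a bounded number of layers of operations. On path-shaped instances, the optimal exponents of $d$ are as follows, up to an arbitrarily small $\varepsilon$ and factors polynomial in $n$ (Theorem 5.3 and Section 5.3).

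| Number of steps | Stored values | Operations |
|---|---|---|
| order $n$ | $d$ | $d$ |
| from order $\sqrt n$ to $o(n)$ | $d^2$ | $d^2$ |
| from order $\log n$ to $o(\sqrt n)$ | $d^2$ | $d^3$ |

So the quadratic relations of [9] cannot be avoided with any sublinear number of steps, and logarithmically many steps require nearly cubic joins inside the steps.

▷ **Precision.** For arbitrary monotone operations, the proofs use weights of unbounded precision. For $(\min,\max,+)$ circuits without finite constants, polynomially many bits suffice (Appendix A).

Both lower bounds come from one argument. We compare an input that rewards a single solution with a larger input in which exponentially many solutions tie. Each gate that takes the same value on the two inputs is assigned the set of weight functions to which it is sensitive. These sets behave like the subproblems of a dynamic program, although the gates are arbitrary.

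**Organization.** Section 2 fixes notation, and Section 3 develops the common argument. Section 4 treats the parameter $\kappa$, and Section 5 treats parallel algorithms. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

**Instances and Views.** A CSP instance $(\Phi,\mathrm{DB})$ consists of a formula $\Phi$, which lists the constraint scopes, and a database with a relation for each scope. A view is a set of variables of $\Phi$ with a relation on them. Every constraint has a *base view* with the same scope. The relations of the views are *legal* if each base view is contained in its constraint and each view contains the restrictions of all solutions. In that case the solutions are exactly the assignments that satisfy all views.

**Valuation Functions.** Weights form a totally ordered set. The operator $\oplus$ is commutative, associative, and distributes over $\max$, so it is nondecreasing. The objective is $\mathcal F=f_1\oplus\dots\oplus f_\kappa$, where $f_i$ is defined on the variables of a view $w_i$. For nonempty $I\subseteq[\kappa]=\{1,\dots,\kappa\}$, we write $\mathcal F_I=\bigoplus_{i\in I}f_i$.

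**Tree Projections.** We represent a tree projection covering $\mathcal F$ by a tree whose vertices $t$ carry sets $\chi(t)$ of variables, called *bags*, such that:

- every bag is contained in a view;
- every constraint scope and every $w_i$ is contained in a bag;
- the bags containing any given variable form a subtree.

If the bags are the constraint scopes themselves, the tree is a *join tree*. An instance is *path-shaped* if it has a join tree that is a path.

*Enforcing pairwise consistency* means repeatedly deleting any tuple of a view that has no matching tuple in some other view.

**Proposition 2.1** ([11]; see [9, Proposition 4.3]). *On legal views, enforcing pairwise consistency preserves the restrictions of all solutions. If a tree projection exists and no view becomes empty, then there is a solution.*

**Counting.** Logarithms are in base 2, and $H$ is the binary entropy. We use two standard estimates. First, $\sum_{i\le\delta\kappa}\binom{\kappa}{i}\le 2^{H(\delta)\kappa}$ for $\delta\le 1/2$. Second, if $n_1+n_2+n_3=\kappa$ and every $n_i\le\kappa/2$, then
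$$\binom{\kappa}{n_1,n_2,n_3}\ \ge\ \frac{2^\kappa}{(\kappa+1)^2}.\tag{1}$$
Indeed, the distribution $(n_i/\kappa)_i$ has entropy at least 1, and there are at most $(\kappa+1)^2$ such triples.

## 3 Monotone Circuits and Basic Results

### 3.1 Formal Framework

**Definition 3.1.** A *monotone circuit* is an acyclic network of gates with values in $[-\infty,+\infty]$. Besides inputs and constants, it has two kinds of gates.

- A *selection gate* computes the minimum or the maximum of any finite number of gates.
- A *combining gate* computes any function of two gates that is nondecreasing in each of them.

The *cost* of the circuit is its number of combining gates. □

We identify the weight functions with *nodes* $1,\dots,\kappa$, where $\kappa\ge2$, and fix the following objects:

- an integer $D\ge 2$;
- a set $L$ of *links*, which are ordered pairs of distinct nodes, with at most four links at each node;
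- a finite abelian group $\Gamma$ of assignments;
- for each $e\in L$, an element $\gamma_e\in\Gamma$ with $D\gamma_e=0$.

A set of nodes *splits* a link if it contains exactly one of its ends.

A *point* is a pair $\alpha=(\sigma,x)\in\Gamma\times\mathbb R^\kappa$. It stands for a solution $\sigma$ that receives weight $x_v$ from function $v$. An *outcome* is a point together with numbers $y_e(j)\in[0,1]$, for $e\in L$ and $j\in\mathbb Z_D$. Put $z_e(j)=y_e(j)-y_e(0)$, and let $\mathbf 1_v$ be the $v$-th unit vector. For $a\in\mathbb Z_D^L$, define the point
$$\alpha^a=(\sigma^a,x^a)=\Bigl(\sigma+\sum_{e\in L}a_e\gamma_e,\ \ x+\sum_{e=(u,v)\in L}z_e(a_e)(\mathbf 1_u-\mathbf 1_v)\Bigr).$$
Thus $\alpha^0=\alpha$. Changing $a_e$ moves weight between the ends of $e$ without changing the total.

We draw $\sigma$, $x\in[0,16\kappa]^\kappa$, and all $y_e(j)$ uniformly and independently. The vector $x$ is *inner* if it lies in $[4,16\kappa-4]^\kappa$. This has probability $(1-\frac1{2\kappa})^\kappa\ge\frac12$.

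**Definition 3.2.** A *test* for a circuit consists of an input $A(\alpha)$ for each point, and an input $B$ for each outcome with inner $x$, such that:

- (T1) for fixed $\sigma$, each entry of $A(\sigma,x)$ is a constant or a coordinate of $x$;
- (T2) $A(\alpha^a)\le B$ entrywise, for every $a\in\mathbb Z_D^L$;
- (T3) the circuit outputs $\sum_v x_v$ on $B$, and also on $A(\sigma,x)$ whenever $x\ge0$. □

Fix a test. Write $g(\alpha)$ and $g(B)$ for the values of a gate $g$ on $A(\alpha)$ and on $B$. The value $g(\sigma,x)$ is nondecreasing in $x$. The *sensitive set* of $g$ at $\alpha$ is
$$W_g(\alpha)=\{v: g(\sigma,x+t\mathbf 1_v)>g(\sigma,x)\text{ for all }t>0\}.$$
If $v\notin W_g(\alpha)$, then $g(\sigma,x+t\mathbf 1_v)=g(\alpha)$ for all small $t>0$. By (T2), $g(\alpha)\le g(B)$. We call $g$ *tight* if equality holds, and we put
$$\mu(g)=\begin{cases}W_g(\alpha)&\text{if $g$ is tight,}\\ \emptyset&\text{otherwise.}\end{cases}$$

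**Example 3.3.** Let $f_1,f_2$ be functions of one variable over $\mathbb Z_D$, joined by one link $e$. In $A(\sigma,x)$, let $f_v(\sigma)=x_v$, with all other weights 0. In $B$, let $f_1(\sigma+j)=x_1+z_e(j)$ and $f_2(\sigma+j)=x_2-z_e(j)$.

The gate $\max_j(f_1(j)+f_2(j))$ is always tight, and its sensitive set splits no link. The gate $\max_j f_1(j)$ has sensitive set $\{1\}$, which splits $e$. It is tight only when $z_e$ is largest at 0, an event of probability $1/D$. ◁

### 3.2 Properties of Sensitive Sets

For $b\in\mathbb Z_D^L$, let $\rho_b$ be the map on outcomes that replaces $\alpha$ by $\alpha^b$ and each $y_e(j)$ by $y_e(j+b_e)$. The point of index $a$ in the new outcome is the point of index $a+b$ in the old one.

The map $\rho_b$ is a translation for each fixed $y$, followed by a permutation of the coordinates of $y$. Hence it preserves the product of counting measure and Lebesgue measure. If $x$ is inner, the image stays in the sample space.

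Coordinatewise monotone functions are Lebesgue measurable, so all events defined through the values $g(\alpha^a)$ and the sets $W_g(\alpha^a)$ are measurable. For events that involve $B$, "probability at most $p$" means containment in a measurable event of probability at most $p$.

**Lemma 3.4.** *Almost surely, the following hold for all gates $g,g'$.*

1. *For every node $v$, $g(\sigma,x+t\mathbf 1_v)\to g(\alpha)$ as $t\downarrow0$.*
2. *If $g(\alpha)=g'(\alpha)$, then $W_g(\alpha)=W_{g'}(\alpha)$.*
3. *If $W_g(\alpha^a)$ splits a link $e$ and $b_e\ne a_e$, then $g(\alpha^a)\ne g(\alpha^b)$.*

*Proof.* In each case we show that the exceptional set meets every line in a suitable direction in a countable set. Fubini's theorem then shows that it is null, and there are finitely many choices of gates, nodes, and indices.

(1) A monotone function of one variable has countably many discontinuities.

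(2) Fix $\sigma$, a node $v$, an integer $i\ge1$, and a line in direction $\mathbf 1_v$. Consider the points $q$ of the line at which $v$ is sensitive for $g$ and
$$g(q)=g'(q)=g'(q+\mathbf 1_v/i).$$
If both $q$ and $q'=q+t\mathbf 1_v$ are such points, with $0<t\le1/i$, then
$$g(q)<g(q')=g'(q')=g'(q)=g(q),$$
a contradiction. So these points are more than $1/i$ apart. Now take the union over $i$.

(3) By applying $\rho_b$, we may assume that $b=0$, so $a_e\ne0$. Vary $y_e(a_e)$ and fix everything else. Then $\lambda=g(\alpha)$ is constant, while $x^a$ moves on a line in direction $\mathbf 1_u-\mathbf 1_v$, where $u,v$ are the ends of $e$.

Write $h=g(\sigma^a,\cdot)$. By symmetry, it suffices to treat the case in which $u$ is sensitive and $v$ is not. For $i\ge1$, consider the points $q$ of the line at which $u$ is sensitive and $h(q)=h(q+\mathbf 1_v/i)=\lambda$. If both $q$ and $q'=q-t(\mathbf 1_u-\mathbf 1_v)$ are such points, with $0<t\le1/i$, then
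$$\lambda=h(q')<h(q'+t\mathbf 1_u)=h(q+t\mathbf 1_v)=\lambda,$$
a contradiction. Again the exceptional points are countable. ∎

The next lemma shows that the sets $\mu(g)$ are built up as in a dynamic program.

**Lemma 3.5.** *Almost surely, if $x$ is inner, the following hold.*

1. *The output has $\mu(g)=[\kappa]$. Inputs and constants have $|\mu(g)|\le1$.*
2. *A combining gate with arguments $g_1,g_2$ has $\mu(g)\subseteq\mu(g_1)\cup\mu(g_2)$.*
3. *For a selection gate, $\mu(g)$ is empty or equals $\mu(g')$ for one of its arguments $g'$.*

*Proof.* (1) This follows from (T3) and (T1).

(2) Let $v\notin\mu(g_1)\cup\mu(g_2)$. For small $t>0$ and $i=1,2$, we have $g_i(\sigma,x+t\mathbf 1_v)\le g_i(B)$. If $g_i$ is tight, this holds because $v$ is not sensitive. Otherwise it follows from Lemma 3.4(1). Hence $g(\sigma,x+t\mathbf 1_v)\le g(B)$, and so $v\notin\mu(g)$.

(3) Suppose that $g$ is tight. If $g$ is a maximum, choose an argument $g'$ that attains it on $A(\alpha)$. If $g$ is a minimum, choose one that attains it on $B$. Since $g'(\alpha)\le g'(B)$, in both cases $g'(\alpha)=g'(B)=g(\alpha)$. Lemma 3.4(2) gives $\mu(g')=\mu(g)$. ∎

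Finally, every split link costs a factor $D$, as in Example 3.3.

**Lemma 3.6.** *Let $g_1,g_2$ be gates, possibly equal, and let $\ell\ge0$. Consider the event that $x$ is inner, that $\mu(g_1)$ and $\mu(g_2)$ are nonempty, and that at least $\ell$ links are split by one or both of them. This event has probability at most $D^{-\ell}$.*

*Proof.* Call $b\in\mathbb Z_D^L$ a *winner* if:

- $\alpha^b$ maximizes both $g_1$ and $g_2$ among the points $\alpha^a$; and
- $W_{g_1}(\alpha^b)$ and $W_{g_2}(\alpha^b)$ are nonempty and together split at least $\ell$ links.

Let $E$ be the event that $x$ is inner and $0$ is a winner. It contains the event in the statement, because a tight gate satisfies $g(\alpha)=g(B)\ge g(\alpha^a)$ for all $a$.

The map $\rho_{-b}$ sends $E$ into the event that $b$ is a winner. Therefore the expected number of winners is at least $D^{|L|}\Pr[E]$.

On the other hand, all winners give the same value to $g_1$ and the same value to $g_2$. By Lemma 3.4(3), almost surely every winner agrees with any fixed winner on the links that the latter splits. Hence there are at most $D^{|L|-\ell}$ winners, and $\Pr[E]\le D^{-\ell}$. ∎

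## 4 The Parameter in the Tree Projection Setting

We first formalize algorithms that work from the views alone.

**Definition 4.1.** A *scheme* consists of a set of views, a list of candidate tuples for each view, and designated views $w_1,\dots,w_\kappa$. Its size $N$ is $\kappa$ plus the number of views plus the number of candidate tuples.

An *input* gives each candidate tuple a flag, $+\infty$ if it is present and $-\infty$ if it is absent. It also gives a weight $f_i(\theta)$ to each candidate tuple $\theta$ of $w_i$. Its *solutions* are the assignments whose restrictions to all views are present.

The input is *decomposable* if the present tuples are legal for some CSP instance that has a tree projection covering $\mathcal F$. A circuit is *exact* on the input if it outputs the maximum of $\mathcal F$ over the solutions, or $-\infty$ if there are none. □

### 4.1 A Lower Bound on Paths

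Let $\mathcal K(\kappa,U)$ be the scheme with variables $X_1,\dots,X_\kappa$, a view for each variable and each pair of variables, and all tuples over $U$ as candidates. The function $f_v$ depends on $X_v$ alone. These are the views of the tree decomposition method of width 1, and $N=O(\kappa^2|U|^2)$.

**Theorem 4.2.** *Let $0<\delta<1/2$, let $D\ge2^{1/\delta}$ be an integer, and let $\oplus$ be addition. Suppose that a monotone circuit for $\mathcal K(\kappa,\mathbb Z_D^2)$ is exact on all inputs with nonnegative weights that are legal for a CSP whose constraint graph is a path. Then its cost is at least*
$$\frac{2^{(1-2H(\delta))\kappa}}{10(\kappa+1)^2}.$$
*In particular, for each $\varepsilon\in(0,1)$ there is a fixed domain over which the cost exceeds $(2-\varepsilon)^\kappa$ for all large $\kappa$.*

*Proof.* For a permutation $\pi$ of $[\kappa]$, take the links $(\pi(i),\pi(i+1))$ for $i<\kappa$. Let $\Gamma$ be the group of all assignments. For $e=(u,v)$, let $\gamma_e$ add 1 to the second coordinate of $X_u$ and to the first coordinate of $X_v$.

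In $A(\sigma,x)$, only the restrictions of $\sigma$ are present. We set $f_v(\sigma_v)=x_v$, and all other weights are 0. This input does not depend on $\pi$.

In $B$, the view of a link $(u,v)$ requires that the second coordinate of $X_u-\sigma_u$ equal the first coordinate of $X_v-\sigma_v$. All tuples of the other views are present. The weights are
$$f_v(\sigma_v+(j,j'))=x_v-z_{e^-}(j)+z_{e^+}(j'),$$
where $e^-$ enters $v$ and $e^+$ leaves $v$. A term is omitted if its link does not exist.

Both inputs are legal for a CSP on the path. For inner $x$, the weights in $B$ are nonnegative, and the terms $z_e$ cancel in every solution. Each $\sigma^a$ is a solution of $B$ with $f_v(\sigma^a_v)=x_v^a$. Thus (T1)–(T3) hold.

Now choose $\pi$ uniformly and independently of $\alpha$. With probability at least $1/2$, the conclusions of Lemma 3.5 hold. In that case, the first gate in topological order with $|\mu(g)|>\kappa/2$ is a combining gate, and its arguments satisfy
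$$|\mu(g_1)|\le\kappa/2,\qquad|\mu(g_2)|\le\kappa/2,\qquad|\mu(g_1)\cup\mu(g_2)|>\kappa/2.\tag{2}$$

We bound the probability that $x$ is inner and (2) holds for one fixed combining gate. Under (2), both sets are nonempty, so they equal $W_1=W_{g_1}(\alpha)$ and $W_2=W_{g_2}(\alpha)$. There are two cases.

*At least $\delta\kappa$ links are split.* For every $\pi$, Lemma 3.6 bounds the probability by $D^{-\delta\kappa}\le2^{-\kappa}$.

*Fewer than $\delta\kappa$ links are split.* Fix $\alpha$, and hence $W_1$ and $W_2$. Each part of the ordered partition
$$(W_1,\ W_2\setminus W_1,\ [\kappa]\setminus(W_1\cup W_2))$$
has size at most $\kappa/2$. By (1), its preimage under $\pi$ is uniform over at least $2^\kappa/(\kappa+1)^2$ partitions of the positions on the path.

A set of positions is determined by the path edges that it splits and by whether it contains the first position. So each $\pi^{-1}(W_i)$ has at most $2\cdot2^{H(\delta)\kappa}$ possible values in this case. The probability is therefore at most $4(\kappa+1)^22^{(2H(\delta)-1)\kappa}$.

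The two cases sum to at most $5(\kappa+1)^22^{(2H(\delta)-1)\kappa}$. A union bound over the combining gates proves the theorem. ∎

**Remark 4.3.** Neither restriction on the circuit can be dropped. A circuit that may depend on $\Phi$ can have a tree projection built into it.

Without monotonicity, the standard linear programming relaxation handles sums in polynomial time. It chooses a distribution on the present tuples of each view, with equal marginals on shared variables. Along a tree projection, these distributions glue to a distribution on solutions (see, e.g., [23]), so the relaxation is exact.

### 4.2 A Matching Algorithm

The upper bound holds for every operator. We adjoin to the weights a least element $-\infty$, which is absorbing for $\oplus$, and a greatest element $+\infty$, which absorbs all elements but $-\infty$.

**Theorem 4.4.** *For every scheme, operator $\oplus$, and integer $k\ge1$, one can construct a $(\min,\max,\oplus)$ circuit with*
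$$O\bigl(\min\{3^\kappa,\ \kappa\,2^{(1+H(2^{-k}))\kappa}\}\cdot N^{2k+5}\bigr)$$
*wires that is exact on all decomposable inputs. On every input, its output is at least the weight of every solution.*

Since $H(p)\le2\sqrt p$, taking $k=\lceil2\log(4/\varepsilon)\rceil$ gives $(2+\varepsilon)^\kappa N^{O(\log(1/\varepsilon))}$ wires for $0<\varepsilon\le1/2$.

**Extension Tests.** For a partial assignment $\theta$, delete all tuples that contradict $\theta$ and enforce pairwise consistency. We say that $\theta$ *passes* if no view becomes empty. At most $N$ rounds are needed, so this test takes $O(N^3)$ wires of selection gates. A union of contradictory assignments never passes.

If $\theta$ extends to a solution, then it passes. On decomposable inputs the converse holds by Proposition 2.1. Indeed, deleting the same tuples from the constraints keeps the views legal and leaves the tree projection unchanged.

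**Tables.** A *cluster* is a sequence of $k+1$ views, with repetitions allowed. Its tuples are the consistent unions of one candidate tuple from each of these views. There are at most $N^{k+1}$ clusters and at most $N^{k+1}$ cluster tuples in all.

Call $K\subseteq[\kappa]$ *small* if $1\le|K|\le\max\{1,\kappa/2^k\}$. For $\theta$ a cluster tuple or the empty assignment, and for $|I|\ge2$, compute
$$
\begin{aligned}
P_{\{i\}}(\theta)&=\max\{f_i(\theta'):\theta'\text{ is a candidate tuple of }w_i,\ \theta\cup\theta'\text{ passes}\},\\
C_I(\theta)&=\min\{P_{I\setminus K}(\theta)\oplus P_K(\theta):K\subsetneq I\text{ is small}\},\\
P_I(\theta)&=\min_{\text{clusters }Z}\ \max\{C_I(\theta'):\theta'\text{ is a tuple of }Z,\ \theta\cup\theta'\text{ passes}\}.
\end{aligned}
$$
An empty maximum is $-\infty$, and each test is imposed by taking a minimum with its outcome. The output is $P_{[\kappa]}(\emptyset)$. The last two lines correspond to the steps *evaluate* and *propagate* of Compute-Max.

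### 4.3 Analysis

*Proof of Theorem 4.4.* The number of pairs $(I,K)$ is at most $3^\kappa$, and at most $\kappa2^{(1+H(2^{-k}))\kappa}$. There are $O(N^{2k+2})$ extension tests. This gives the size bound.

By induction on $|I|$, both $P_I(\theta)$ and $C_I(\theta)$ are at least $\mathcal F_I(\sigma)$ for every solution $\sigma$ extending $\theta$. This proves the last assertion.

Now let the input be decomposable. If it has no solution, no test passes and the output is $-\infty$. Assume that it has one. Root a tree projection. By duplicating bags, ensure that each vertex has at most two children and that each $f_i$ has its own leaf, whose bag contains $w_i$.

For an antichain $R$ of vertices, define:

- $I(R)$, the set of functions whose leaves lie in the subtrees rooted at $R$;
- $\mathrm{In}(R)$, the union of the bags of these subtrees;
- $\mathrm{Out}(R)$, the union of the bags of all vertices that are not proper descendants of a vertex of $R$.

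We write $I(t)$ for $I(\{t\})$. An antichain $R$ with $I(R)\neq\emptyset$ is *settled* if the following holds for every table index $\theta$ that extends to a solution: some solution $\sigma$ agrees with $\theta$ on the variables of $\theta$ in $\mathrm{Out}(R)$ and satisfies $\mathcal F_{I(R)}(\sigma)\ge P_{I(R)}(\theta)$.

There are three ways to obtain settled antichains.

(a) *The leaf of a function is settled.* This is immediate from the definition of $P_{\{i\}}$.

(b) *If $R$ is settled and lies in the subtrees rooted at an antichain $R'$ with $I(R')=I(R)$, then $R'$ is settled.* Indeed, $\mathrm{Out}(R')\subseteq\mathrm{Out}(R)$.

(c) *Let $R$ and $\{t\}$ be settled, with $t\notin R$ and $I(t)$ small. If $R'=R\cup\{t\}$ is an antichain of at most $k+1$ vertices, then $R'$ is settled.*

To prove (c), let $X$ be the union of the bags of $R'$, and let $Z$ be a cluster covering $X$. Let $\theta$ extend to a solution. By the definition of the tables, there is a tuple $\theta'$ of $Z$ such that $\theta\cup\theta'$ extends to a solution $\sigma_0$ and
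$$P_{I(R')}(\theta)\le C_{I(R')}(\theta')\le P_{I(R)}(\theta')\oplus P_{I(t)}(\theta').$$
We have $X\subseteq\mathrm{Out}(R)\cap\mathrm{Out}(\{t\})$. Hence there are solutions $\sigma_1,\sigma_2$ that agree with $\theta'$ on $X$ and satisfy
$$\mathcal F_{I(R)}(\sigma_1)\ge P_{I(R)}(\theta'),\qquad \mathcal F_{I(t)}(\sigma_2)\ge P_{I(t)}(\theta').$$
Take $\sigma_1$ on $\mathrm{In}(R)$, $\sigma_2$ on $\mathrm{In}(\{t\})$, and $\sigma_0$ on $\mathrm{Out}(R')$. These three sets meet pairwise only inside $X$, and every bag lies in one of them. The result is therefore a solution, and it has the required properties.

**Claim.** *Let $R$ be empty or settled, with $|R|\le k$. Let $t\notin R$ be such that $R\cup\{t\}$ is an antichain and $1\le|I(t)|\le\kappa/2^{|R|}$. Then $R\cup\{t\}$ is settled.*

We use induction on the height of $t$, treating $R=\emptyset$ first for each $t$. If $R=\emptyset$ and $t$ is a leaf, apply (a). If $R\ne\emptyset$ and $I(t)$ is small, then $\{t\}$ is settled by the case $R=\emptyset$, and (c) applies.

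In the remaining cases, $t$ is not a leaf and $|R|\le k-1$. Let $t_1$ be a child of $t$ with the most functions below it. By induction, $R\cup\{t_1\}$ is settled. If another child $t_2$ has functions below it, then $|I(t_2)|\le\kappa/2^{|R|+1}$, so $R\cup\{t_1,t_2\}$ is settled too. Now (b) proves the claim.

Apply the claim to the root with $R=\emptyset$, and take $\theta=\emptyset$. This gives a solution whose weight is at least the output. ∎

The self-reduction of [9] turns the circuit into an algorithm whose answers are certified.

**Corollary 4.5.** *For $0<\varepsilon\le1/2$ and inputs of length $N$, with unit-cost operations on weights, there is an algorithm running in time $(2+\varepsilon)^\kappa N^{O(\log(1/\varepsilon))}$ that finds an optimal solution, or correctly reports that there is no solution, or correctly reports that no tree projection covers $\mathcal F$.*

*Proof.* Let $\lambda$ be the output of the circuit. If $\lambda=-\infty$, there is no solution. Otherwise, fix the variables one at a time, each to a value that keeps the output equal to $\lambda$. On a decomposable input this ends in a solution of weight $\lambda$. Any solution of weight $\lambda$ is optimal, by the last assertion of Theorem 4.4. If the process fails to produce one, the input is not decomposable. ∎

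## 5 Parallel Algorithms

In this section the formula, its relations, and its join tree are fixed. There are $n$ constraints, each with at most $d$ tuples and one weight function, so $\kappa=n$. The inputs of the circuit are just the weights of the tuples.

**Definition 5.1.** A *schedule* with $T$ steps of depth $c\ge1$ assigns each selection or combining gate to one of the steps $1,\dots,T$. No gate reads a gate of a later step, and every path within a step contains at most $c$ combining gates. A gate is *stored* if it is the output or is read in a later step. The *storage* is the number of stored gates. □

This includes the weighted operations of the parallel DB-machine of [9]. A weighted join is a layer of combining gates, one for each resulting tuple, and a weighted projection is a layer of maxima. Each processor performs a bounded number of operations per step, so $c=O(1)$. Any computation on the unweighted relations, monotone or not, is free because the database is fixed.

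### 5.1 Grid Instances

Take a grid with $r\ge3$ rows and $m\ge2$ columns, and number its $n=rm$ nodes column by column. Its edges, directed toward the larger number, are the links.

The instance $\mathcal G(r,m,D)$ has one variable over $\mathbb Z_D$ for each link. The constraint of node $v$ allows all tuples on the links $(u,u')$ with $u\le v\le u'$. Each variable occurs in consecutive constraints, so the instance is path-shaped. Each scope has at most $r+1$ horizontal and two vertical links, so
$$d\le D^{r+3}.$$

To define a test, let $\Gamma=\mathbb Z_D^L$ and let $\gamma_e$ be the unit vector of $e$. In $A(\sigma,x)$, the function $f_v$ gives weight $x_v$ to the restriction of $\sigma$, and 0 to all other tuples. In $B$, set
$$f_v(\theta)=x_v+\sum_{e\text{ leaves }v}z_e(\theta_e-\sigma_e)-\sum_{e\text{ enters }v}z_e(\theta_e-\sigma_e).$$
For inner $x$ these weights are nonnegative, and every solution has weight $\sum_vx_v$. The function $f_v$ takes the value $x^a_v$ on $\sigma^a$. So (T1)–(T3) hold for any circuit that is exact for sums of nonnegative weights.

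Given sets $W_1,W_2$ of nodes, call a column *pure* if each $W_i$ either contains it or is disjoint from it. The *type* of a pure column is the set of indices $i$ for which $W_i$ contains it.

**Lemma 5.2.** *Let $s\in\{2,3\}$. If $W_1$ and $W_2$ together split fewer than $sr$ links, then fewer than $sr$ columns are impure, and the type changes fewer than $s$ times along the sequence of pure columns.*

*Proof.* Every impure column contains a split vertical link. Between two consecutive pure columns of different types, each of the $r$ rows contains a split horizontal link. ∎

### 5.2 Lower Bounds on Storage and Cost

**Theorem 5.3.** *Suppose that a monotone circuit computes the optimum of $\mathcal G(r,m,D)$ for all sums of nonnegative weights, and has a schedule with $T$ steps of depth $c$.*

- *(a) If its storage or its cost is less than $D^{2r}/2$, then $T\ge\dfrac{m-2r}{2^{c+2}r+2}$.*
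- *(b) If its cost is less than $D^{3r}/6$, then $T\ge\dfrac1c\sqrt{\dfrac m{10r}}$.*

*Proof.* (a) Apply Lemma 3.6 with $g_1=g_2$, and take a union bound over the stored gates or over the combining gates, whichever are fewer. We obtain an outcome for which Lemma 3.5 holds and $\mu(g)$ splits fewer than $2r$ links for every gate $g$ in the chosen family.

In either case, this property holds for every stored gate. Indeed, by Lemma 3.5(3), each nonempty $\mu(g)$ equals the set of an input or of a combining gate, and the set of an input splits at most $4<2r$ links.

Let $Z_t$ be the set of columns left after deleting $t(2^{c+1}r+1)$ columns at each end of the grid. We claim that $\mu(g)$ meets at most $2r$ columns of $Z_t$ whenever $g$ is an input, a constant, or a stored gate of a step at most $t$. This is clear for $t=0$.

Since $Z_{t+1}\subseteq Z_t$, it suffices to consider a stored gate $g$ of step $t+1$. By Lemma 3.5, $\mu(g)$ is contained in the union of at most $2^c$ sets to which the claim for $t$ applies. So it meets at most $2^{c+1}r$ columns of $Z_t$.

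If $Z_{t+1}\ne\emptyset$, each of the two margins that form $Z_t\setminus Z_{t+1}$ therefore contains a column disjoint from $\mu(g)$. Apply Lemma 5.2 with $s=2$ and $W_1=W_2=\mu(g)$. No column between those two can be contained in $\mu(g)$, since that would give two changes of type. Hence $\mu(g)$ meets only impure columns of $Z_{t+1}$, and there are fewer than $2r$ of them. This proves the claim.

At the output, $\mu(g)$ is the whole grid. Thus $m-2T(2^{c+1}r+1)\le2r$.

(b) For each combining gate with arguments $g_1,g_2$, apply Lemma 3.6 to the pairs $(g_1,g_2)$, $(g_1,g_1)$, and $(g_2,g_2)$. We obtain an outcome for which Lemma 3.5 holds and, at every combining gate, $\mu(g_1)$ and $\mu(g_2)$ together split fewer than $3r$ links.

The *level* of a gate is the largest number of combining gates on a path ending at it. Put
$$q_t=1+3rt,\qquad p_t=\sum_{i<t}(2q_i+1)\le3rt^2,$$
and now let $Z_t$ be the set of columns left after deleting $p_t$ columns at each end. We claim that $\mu(g)$ meets at most $q_t$ columns of $Z_t$ whenever $g$ has level at most $t$.

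We argue in topological order. Inputs and constants satisfy the claim, and selection gates inherit it from an argument. Consider a combining gate of level at most $t+1$, and put $W_i=\mu(g_i)$. Then $W_1\cup W_2$ meets at most $2q_t$ columns of $Z_t$. If $Z_{t+1}\ne\emptyset$, each margin of $Z_t\setminus Z_{t+1}$ contains a pure column of empty type.

By Lemma 5.2 with $s=3$, the type changes at most twice between these two columns. So all pure columns of nonempty type in $Z_{t+1}$ have the same type. They all lie in one set $W_i$, and hence there are at most $q_t$ of them. Adding the impure columns, $W_1\cup W_2$ meets at most $q_t+3r=q_{t+1}$ columns of $Z_{t+1}$. Lemma 3.5(2) proves the claim.

Let $t\le cT$ be the level of the output. The claim gives $m\le2p_t+q_t$. Since $m\ge2$, we have $t\ge1$, and therefore $m\le10rt^2$. ∎

### 5.3 Optimality of the Bounds

**Corollary 5.4.** *Fix $\varepsilon\in(0,1)$ and the step depth. Consider monotone circuits, one for each path-shaped instance, that are exact for sums of nonnegative weights.*

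- *If their storage or their cost is at most $n^{O(1)}d^{2-\varepsilon}$, they need $\Omega(n)$ steps in the worst case.*
- *If their cost is at most $n^{O(1)}d^{3-\varepsilon}$, they need $\Omega(\sqrt n)$ steps in the worst case.*

*Proof.* Fix $r\ge9/\varepsilon$. Then $(r+3)(2-\varepsilon)<2r$ and $(r+3)(3-\varepsilon)<3r$. Apply Theorem 5.3 with $D$ a sufficiently large power of $n$. ∎

Standard dynamic programs match these bounds on path-shaped instances. The *table* of an interval of constraints records the best weight for each pair of tuples of its first and last constraint.

- A sequential sweep takes $O(n)$ steps, with cost and storage $O(nd)$.
- Split the path into about $\sqrt n$ intervals of equal length, and compute their tables by sweeping from every initial tuple in parallel. Then sweep across the tables. This takes $O(\sqrt n)$ steps, with cost and storage $O(nd^2)$.
- Merge adjacent tables along a balanced binary tree. This takes $O(\log n)$ steps, with storage $O(nd^2)$ and cost $O(nd^3)$.

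In particular, the $O(d^2)$ bound of [9] has the best possible exponent for the relations kept between steps. It cannot be extended to the joins formed within a step: with $O(\log n)$ steps and polynomially many joins, some join must have $d^{3-\varepsilon}$ tuples in the worst case.

## 6 Further Related Work

**Pure Dynamic Programming.** Lower bounds for $(\max,+)$ circuits go back to Jerrum and Snir [14]; see Jukna [15]. Korhonen [18] and Kluk and Nederlof [17] prove such bounds in terms of width parameters. Hertrich and Stargalla [13] also allow multiplication by positive constants. In all these models each gate computes a maximum of affine functions, which is no longer true once minima are allowed.

**Monotone Circuits.** Gates computing arbitrary monotone real functions were studied by Pudlák [20] and by Haken and Cook [12]. The closest precursor of Theorem 4.2 is the monotone complexity of bipartite matching. Its lower bound was raised to $2^{\kappa^{1/3-o(1)}}$ by Cavalar et al. [5], and has since reached $2^{\Omega(\sqrt\kappa)}$ (see [16]).

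By König's theorem, these results give bounds of the same form for $(\min,\max,+)$ circuits on our scheme, with $0/1$ weights, when the constraint graph is a matching. Theorem 4.2 uses longer weights, but it determines the base of the exponential and allows arbitrary monotone gates.

**Width and Depth.** The thresholds $n$, $\sqrt n$, and $\log n$ were found by Bodlaender and Hagerup [4]. They are the diameters that tree decompositions can require when the width may grow by factors of roughly 1, 2, and 3. Snir [22] proved size–depth trade-offs for monotone arithmetic circuits, and Bhargav et al. [3] relate such circuits of bounded depth to shallow tree decompositions.

For $(\max,+)$ circuits, a result like Theorem 5.3 is thus to be expected from these works. Our proof also covers minima and arbitrary monotone gates, for which no decomposition can be read off the syntax of the circuit. Afrati et al. [1] evaluate joins in logarithmically many rounds by tripling the width, and list lower bounds as future work.

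**Sources of the Techniques.** Locating the first gate at which a subadditive measure becomes large is standard in circuit and proof complexity [14, 2]. The weight transfers along links are the transformations of soft arc consistency [6]. Lemma 3.6 is in the spirit of the isolation lemma [19].

The algorithm of Section 4.2 combines Compute-Max with the subset recursion of Dreyfus and Wagner [7]. Reaching base $2+\varepsilon$ by adding small pieces follows Fuchs et al. [8], and visiting the larger subtree first follows Sethi and Ullman [21].

## 7 Conclusion

Within monotone computation, the two results of [9] have different prospects. The dependence on the number of weight functions drops from $\kappa^{\Theta(\kappa)}$ to $(2+\varepsilon)^\kappa$, and circuits that use only the views cannot bring the base below 2. The quadratic storage of the parallel algorithm cannot be lowered by any power of $d$ without a linear number of steps.

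We have not proved the bounds for arbitrary monotone gates on weights of bounded length. It would also be interesting to know whether the parallel bounds survive when weights may be subtracted.

## A Weights of Bounded Length

**Proposition A.1.** *Consider circuits without finite constants whose only combining operation is addition. Theorems 4.2 and 5.3 hold for them, with the bounds on cost and storage divided by 4, even if exactness is required only for nonnegative integer weights of $O(\kappa\log D)$ bits.*

*Proof.* Put $Q=D^{8\kappa}$ and $M=16\kappa^2Q$. Use the same inputs $A$ and $B$, but draw $y_e(j)$ from $\{0,\dots,Q-1\}$ and $x_v$ from the integers in $[M,M+16\kappa Q)$. Call $x$ inner if all its coordinates lie in $[M+4Q,\ M+16\kappa Q-4Q)$. Again this has probability at least $1/2$, and then all weights in $B$ are positive.

Write $x(W)=\sum_{v\in W}x_v$. Redefine $W_g(\alpha)$ as the first set $W$, in a fixed order, with $g(\alpha)=x(W)$, or as $\emptyset$ if there is none. This set still depends only on $g$ and $\alpha$.

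*Replacing Lemma 3.5.* Call $x$ *generic* if the sums $\sum_v\nu_vx_v$ are distinct for all nonnegative integer vectors $\nu$ with $\sum_v\nu_v\le\kappa$. There are at most $4^\kappa$ such vectors, so genericity fails with probability at most $16^\kappa/Q\le1/4$.

Let $x$ be inner and generic. Unfold the circuit from its output into a formula. At an addition gate keep both arguments. At a selection gate keep the argument chosen in the proof of Lemma 3.5(3).

Every kept gate is tight and has a finite value. So each leaf is a tight finite input, and it therefore carries some $x_v$. The leaves sum to $\sum_vx_v<(\kappa+1)M$, so there are at most $\kappa$ of them. By genericity, each $x_v$ occurs exactly once. Hence each kept gate has value $x(W)$, where $W$ is its set of leaves, and $W=W_g(\alpha)$.

Put $\mu(g)=W_g(\alpha)$ for the kept gates, and $\mu(g)=\emptyset$ for the others. All conclusions of Lemma 3.5 then hold.

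*Replacing Lemma 3.6.* As linear forms in $x$ and $y$, the sums $x^a(W)$ and $x^b(W')$ coincide only if $W=W'$ and $a_e=b_e$ on every link split by $W$. Since $|L|\le2\kappa$, the probability that two distinct forms of this kind take the same value is at most
$$D^{4\kappa}4^\kappa/Q\le D^{-2\kappa}.$$

Outside this event there are again at most $D^{|L|-\ell}$ winners. For $\ell\le|L|$, their expected number is thus at most $2D^{|L|-\ell}$. The maps $\rho_b$ preserve counting measure, so Lemma 3.6 holds with the bound $2D^{-\ell}$.

The proofs of the two theorems now apply with the probability $1/2$ replaced by $1/4$ and each bound from Lemma 3.6 doubled. ∎
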